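\documentclass[aps,pre,onecolumn,amssymb]{revtex4}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\title{Max--min matrices or how four random matrices find their median}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask what happens to the spectrum when a fixed number $r$ of large random matrices is combined by both the spectral maximum and the spectral minimum, each matrix being used many times. For independent unitarily invariant matrices with a common continuous limiting distribution function, we find all windows of quantiles to which the spectrum can be confined. In particular, if the distribution function is strictly increasing at its $\alpha$-quantile $c$, then the matrix $c\mathbf 1$ can be approximated in operator norm if and only if $r\alpha(1-\alpha)\ge1$. Four matrices thus find their median, while three do not. On closed intervals strictly inside this range, the shortest expression for a window of width $\varepsilon$ has length of order $1/\varepsilon$. The classification also holds for free random variables.
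\end{abstract}

\maketitle

\section{Introduction}

Every order statistic of a classical sample can be written with maxima and minima. Any such formula returns one of its $r$ inputs. An interval which has probability $\varepsilon$ for each input therefore has probability at most $r\varepsilon$ for the output, and the only way to concentrate the output is to enlarge the sample.

Hermitian matrices also have a maximum $\vee$ and a minimum $\wedge$, taken in the spectral order~\cite{Olson}. Ben Arous and Voiculescu built free extreme value theory on these operations~\cite{BAV}; see also Refs.~\cite{BAK,BGCD}. For independent unitarily invariant $N\times N$ matrices, the spectrum of $H_1\vee\dots\vee H_r$ consists of the $N$ largest of all $rN$ eigenvalues~\cite{BGCD}. Grela and Nowak~\cite{GN} describe the limit as a \emph{thinning}: the parent law is cut down to the window of quantiles $[1-1/r,1]$. They observe that, on the bulk scale, the extreme matrix degenerates to a multiple of the identity as $r\to\infty$.

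Unlike numbers, matrices do not obey the distributive law for $\vee$ and $\wedge$, so using a matrix again can produce something new. This suggests keeping $r$ fixed and making the formula long. Which windows of quantiles can then be reached? Can finitely many matrices produce a degenerate one? We answer both questions.

\subsection{Main results}

Let $E(H,x)$ be the span of the eigenvectors of $H$ with eigenvalues larger than $x$, and let $F_H(x)=1-\frac1N\dim E(H,x)$ be the empirical cumulative distribution function (CDF). The two operations are defined by
\begin{equation}\label{def}
E(H\vee H',x)=E(H,x)+E(H',x),\qquad E(H\wedge H',x)=E(H,x)\cap E(H',x).
\end{equation}
An \emph{expression} $w$ is a formula built from $r\ge2$ letters with $\vee$ and $\wedge$. It contains no constants and does not depend on $N$. Its length $|w|$ is the number of occurrences of letters. We write $w(H)=w(H_1,\dots,H_r)$.

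\medskip\noindent\textbf{Standing assumption.} For each $N$, the random Hermitian matrices $H_1,\dots,H_r$ either are independent and unitarily invariant, or have a joint density. For all $i$ and $x$, almost surely $F_{H_i}(x)\to f(x)$ as $N\to\infty$, where $f$ is a continuous CDF.
\medskip

A \emph{window} is an interval $[a,b]$ with $0\le a<b\le1$. We say that $w$ \emph{attains} it if, almost surely, $F_{w(H)}(x)\to0$ when $f(x)\le a$ and $F_{w(H)}(x)\to1$ when $f(x)\ge b$. Put
\begin{equation}\label{cuts}
J_r=\{p\in[0,1]:\ rp(1-p)\ge1\},\qquad p_0=0,\qquad p_{j+1}=\frac1{r(1-p_j)}\quad\text{as long as }p_j<\tfrac12 .
\end{equation}
The windows $[p_j,p_{j+1}]$ and $[1-p_{j+1},1-p_j]$ are called \emph{elementary}. For $r\le3$ the set $J_r$ is empty and the sequence stops at $1/2$. For $r\ge4$ we have $J_r=[\gamma_r,1-\gamma_r]$ with $\gamma_r=\frac12(1-\sqrt{1-4/r})$, and $p_j$ increases to $\gamma_r$. In all cases the elementary windows tile the complement of $J_r$. The topmost one is the thinning window $[1-1/r,1]$.

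First, we classify the windows.

\medskip\noindent\textbf{Result 1.} \emph{A window $[a,b]$ is attained by an expression in $r$ matrices if and only if it meets $J_r$ or contains an elementary window. In that case one can choose $w$ and a constant $N_0$ such that, almost surely, for all $N$ and $x$,}
\begin{equation}\label{exact}
F_{w(H)}(x)=\begin{cases}0&\text{if }\max_iF_{H_i}(x)\le a-N_0/N,\\ 1&\text{if }\min_iF_{H_i}(x)\ge b+N_0/N.\end{cases}
\end{equation}
\emph{Moreover, for every $w$, the limit of $F_{w(H)}(x)$ is an affine function of $f(x)$ on each elementary window.}
\medskip

Second, since Eq.~\eqref{exact} excludes even a single outlier, we obtain the exact number of matrices needed for degeneration in norm.

\medskip\noindent\textbf{Result 2.} \emph{Let $\alpha=f(c)$ and suppose that $f(c-\delta)<\alpha<f(c+\delta)$ for all $\delta>0$. Expressions $w_\delta$ with $\limsup_{N}\|w_\delta(H)-c\mathbf 1\|\le\delta$ almost surely exist for all $\delta>0$ if and only if}
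\begin{equation}\label{main}
r\,\alpha(1-\alpha)\ge1 .
\end{equation}

Third, we find the cost. A plain maximum needs $1/\varepsilon$ independent matrices to reach a window of width $\varepsilon$. Inside $J_r$, reusing a fixed set of matrices loses only a constant factor in length.

\medskip\noindent\textbf{Result 3.} \emph{Every expression attaining $[a,b]$ has $|w|\ge1/(b-a)$. If $r\ge5$ and $J$ is a closed interval in the interior of $J_r$, then every window $[a,b]\subset J$ is attained with $|w|\le C/(b-a)$, where $C$ depends only on $r$ and $J$.}
\medskip

Finally, we pass to the operator setting of Ref.~\cite{BAV}.

\medskip\noindent\textbf{Result 4.} \emph{Let $h_1,\dots,h_r$ be free selfadjoint variables with the continuous CDF $f$, affiliated with a tracial $W^*$-probability space. For every $w$, the CDF of $w(h)$ is the limit of $F_{w(H)}$. Hence the same expressions attain the same windows.}
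\medskip

The closest earlier work is algebraic. Gelfand and Ponomarev~\cite{GP} constructed \emph{perfect} expressions, whose value on every indecomposable system of $r$ subspaces is zero or the whole space; see also Dlab and Ringel~\cite{DR}. Our treatment of the elementary windows is essentially their theory, together with the reflection functors of Ref.~\cite{BGP}, translated to spectra. However, each of their expressions splits off only finitely many rigid systems, and makes no distinction within the wild region $J_r$. The construction of sharp thresholds throughout this region, with optimal length, is the main new step here. Results on generating a whole subspace lattice by a few elements, such as Ref.~\cite{Czedli}, concern a fixed dimension and specially chosen generators, whereas one expression must serve here for all $N$. We also note that the numbers $rp_j$ and $r(1-p_j)$, with the interval $rJ_r$, form the set of scalars which are sums of $r$ projections, found by Kruglyak, Rabanovich and Samoilenko~\cite{KRS}. We do not use that fact.

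\section{Approaches to max--min expressions}

After translating the problem to subspaces, we describe three tools:
\begin{itemize}
\item a counting method, which gives the obstruction \eqref{main} for arbitrary matrices;
\item a reflection method, which describes the elementary windows and moves thresholds towards the ends of $J_r$;
\item a tree method, which creates thresholds inside $J_r$.
\end{itemize}
Longer derivations are given in the Appendices.

\subsection{Systems of subspaces}
\label{systems}

A \emph{system} is a finite-dimensional complex space $V$ with subspaces $P=(P_1,\dots,P_r)$. Expressions act on systems through sums and intersections, and Eq.~\eqref{def} gives
\begin{equation}\label{dict}
E(w(H),x)=w\big(E(H_1,x),\dots,E(H_r,x)\big).
\end{equation}
Let $w^*$ be $w$ with $\vee$ and $\wedge$ exchanged, and let $\perp$ denote the annihilator. Induction on $w$ gives three rules.
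\begin{enumerate}
\item[(R1)] If a linear map $L$ satisfies $LP_i\subset P_i'$ for all $i$, then $Lw(P)\subset w(P')$.
\item[(R2)] If $P_i\subset P_i'$ and $\dim P_i'/P_i\le s$ for all $i$, then $\dim w(P')/w(P)\le|w|s$.
\item[(R3)] $w(P\oplus P')=w(P)\oplus w(P')$ and $w(P)^\perp=w^*(P^\perp)$.
\end{enumerate}

Systems in $\C^N$ with $\dim P_i=k_i$ form a product of Grassmannians, which is an irreducible variety. A property is \emph{generic} if it holds on a nonempty Zariski-open set. The dimension of $w(P)$ has a generic value $d_w(N;k_1,\dots,k_r)$, written $d_w(N,k)$ when all $k_i=k$. In App.~\ref{appgen} we check that the subspaces in Eq.~\eqref{dict} realize this value almost surely, and that
\begin{equation}\label{lip}
0\le d_w(N;k_1',\dots,k_r')-d_w(N;k_1,\dots,k_r)\le|w|s\qquad\text{if all }k_i\le k_i'\le k_i+s .
\end{equation}
Consequently, almost surely,
\begin{equation}\label{limit}
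F_{w(H)}(x)=1-\tfrac1N\,d_w(N,\lfloor pN\rfloor)+o(1),\qquad p=1-f(x).
\end{equation}

For rational $a<b$ we say that $w$ \emph{separates} $[a,b]$ if
\[
d_w(N,aN)=0,\qquad d_w(N,bN)=N
\]
for all sufficiently divisible $N$, that is, for all multiples of some $N_0$. Then $w$ separates every larger rational window, and $w^*$ separates $[1-b,1-a]$. Divisibility is only a convenience: App.~\ref{appgen} shows that for every $N$
\begin{equation}\label{allN}
d_w(N;k_1,\dots,k_r)=\begin{cases}0&\text{if all }k_i\le aN-N_0,\\ N&\text{if all }k_i\ge bN+N_0.\end{cases}
\end{equation}
By Eqs.~\eqref{lip}--\eqref{allN}, an expression which separates $[1-b,1-a]$ attains $[a,b]$ and satisfies Eq.~\eqref{exact}. Both $J_r$ and the family of elementary windows are symmetric under $p\mapsto1-p$, so we may work with the ratio $p=k/N$ in place of the quantile.

\subsection{Counting method}

For \emph{arbitrary} Hermitian matrices, every expression $w$ and all real $x,y$,
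\begin{equation}\label{count}
F_{w(H)}(y)\big(1-F_{w(H)}(x)\big)\le\sum_{i=1}^rF_{H_i}(y)\big(1-F_{H_i}(x)\big).
\end{equation}
Indeed, the $N\times N$ matrices $L$ with $LE(H,x)\subset E(H,y)$ form a linear space $\mathcal L(H)$ of codimension $N^2F_H(y)(1-F_H(x))$. By (R1) and Eq.~\eqref{dict}, $\mathcal L(w(H))$ contains $\bigcap_i\mathcal L(H_i)$. Comparing codimensions gives Eq.~\eqref{count}. This is the dimension count behind the Tits form of a quiver~\cite{BGP,Kac}.

\subsection{Reflection method}
\label{reflection}

To a system $(V;P)$ we attach its system of relations~\cite{BGP},
\begin{equation}\label{K}
K=\Big\{v\in\bigoplus_iP_i:\ \sum_iv_i=0\Big\},\qquad K_i=\{v\in K:\ v_i=0\}.
\end{equation}
Let $r\ge4$ and $\frac1{r-1}\le k/N\le\frac12$. Generically $\dim K=rk-N$ and $\dim K_i=(r-1)k-N$, so the ratio $p$ is replaced by
\begin{equation}\label{psi}
\psi(p)=\frac{(r-1)p-1}{rp-1}=p+\frac{rp(1-p)-1}{rp-1}.
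\end{equation}
The map $\psi$ is increasing for $p>1/r$, fixes $\gamma_r$, and satisfies $\psi(p_{j+2})=p_j$. Put $\kappa=\lceil r/2\rceil$. Then $p_2=\frac1{r-1}<\gamma_r\le\frac1\kappa$, and $\psi'(p)=(rp-1)^{-2}\ge1$ on $[\frac1{r-1},\frac1\kappa]$. In App.~\ref{apprefl} we prove two statements.

\medskip\noindent\textbf{Linearity.} \emph{For $r\ge2$ and every $w$, the function $d_w(N,k)$ is linear in $(N,k)$ as long as $k/N$ stays in one elementary window.}

\medskip\noindent\textbf{Lifting.} \emph{Let $r\ge4$ and let $[a,b]\subset[\frac1{r-1},\frac1\kappa]$ be a rational window. If $w$ separates $[\psi(a),\psi(b)]$, then an expression of length at most $2r^2|w|$ separates $[a,b]$.}
\medskip

It follows that every elementary window is separated. The first two, $[0,\frac1r]$ and (for $r\ge3$) $[\frac1r,\frac1{r-1}]$, are separated by
\begin{equation}\label{firsttwo}
\bigvee_iP_i\qquad\text{and}\qquad\bigwedge_i\bigvee_{j\ne i}P_j .
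\end{equation}
Indeed, generically $V=\bigoplus_iP_i$ at $p=\frac1r$, and any $r-1$ of the subspaces span $V$ at $p=\frac1{r-1}$. Lifting gives the remaining windows $[p_j,p_{j+1}]$, and duality gives their mirror images.

\subsection{Tree method}
\label{tree}

Reflections of the expressions \eqref{firsttwo} never enter $J_r$. To get inside we use an auxiliary system of five subspaces $X,Y,R_1,R_2,R_3$ of $\C^{2n}$, with
\[
\dim X=\dim Y=n,\qquad\dim R_j=m .
\]
Assume first that $n/2\le m\le n$, and put $h=n-m$. Let $Z$ be one of $X,Y$ and let $\bar Z$ be the other. Generically $X\cap Y=R_j\cap X=R_j\cap Y=0$. Then $R_j$ is the graph of a bijection between its two projections $A_j^X\subset X$ and $A_j^Y\subset Y$, both of dimension $m$. The operation $S\mapsto Z\cap(R_j+S)$ carries a subspace $S\subset\bar Z$ over to $Z$, and
\begin{equation}\label{carry}
\dim\big(Z\cap(R_j+S)\big)=\dim\big(S\cap A_j^{\bar Z}\big).
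\end{equation}
The idea is to add the subspaces which arrive through two of the $R_j$, and to send their sum through the third.

Let $T$ be a binary tree whose leaves carry signs. With indices taken modulo 3, define the expressions
\begin{equation}\label{M}
\begin{gathered}
M_+(Z,j)=Z\wedge(R_j\vee\bar Z),\qquad M_-(Z,j)=X\wedge Y,\\
M_{(T',T'')}(Z,j)=Z\wedge\big(R_j\vee M_{T'}(\bar Z,j+1)\vee M_{T''}(\bar Z,j+2)\big).
\end{gathered}
\end{equation}
The value of $M_T(Z,j)$ lies in $A_j^Z$. If $T$ has $q$ leaves, its length is at most $5q$.

The same five subspaces occur again and again in Eq.~\eqref{M}. Nevertheless, the dimensions behave as if every occurrence of $R_j$ were an independent copy. Write $[y]_a^b=\min(b,\max(a,y))$. In App.~\ref{appcover} we prove that for every $T$ there is an integer $D$ such that, when $D$ divides $n$ and $m$, the generic dimension $x_T$ of $M_T(Z,j)$ is given by
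\begin{equation}\label{rec}
x_+=m,\qquad x_-=0,\qquad x_{(T',T'')}=[x_{T'}+x_{T''}-h]_0^m .
\end{equation}
This truncated addition can run Euclid's algorithm. In App.~\ref{appeuclid} we construct, for any integers $0\le i<s$, a tree with $s+1$ leaves for which
\begin{equation}\label{ramp}
\frac{x_T}m=[s\xi-i]_0^1,\qquad\xi=2-\frac nm\in[0,1].
\end{equation}
This gives the statement we need.

\medskip\noindent\textbf{Thresholds.} \emph{Let $t_1<t_2$ be rational numbers, both in $[\frac12,1]$ or both in $[1,\frac32]$. There is an expression $u$ in $X,Y,R_1,R_2,R_3$ with $|u|\le60/(t_2-t_1)$ such that, for sufficiently divisible $n$, generically $u=0$ at $m=t_1n$ and $u=\C^{2n}$ at $m=t_2n$.}
\medskip

In the first case take $s=\lceil2/(t_2-t_1)\rceil$. The interval $[2-1/t_1,2-1/t_2]$ has length at least $t_2-t_1$, so it contains some $[\frac is,\frac{i+1}s]$. With the tree of Eq.~\eqref{ramp}, let $u$ be the join of $M_T(Z,j)$ over $Z=X,Y$ and $j=1,2$. At $m=t_1n$ all four terms vanish. At $m=t_2n$ they equal $A_j^Z$, and generically $A_1^Z+A_2^Z=Z$ because $2m\ge n$. The length is at most $20(s+1)\le60/(t_2-t_1)$. The second case follows from (R3), since annihilators replace $m/n$ by $2-m/n$.

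\section{Connecting the three methods}

Call a closed interval with rational ends \emph{good for $r$} if there is a constant $C$ such that every rational window $[a,b]$ inside it is separated by an expression in $r$ letters of length at most $C/(b-a)$. Mirror images of good intervals are good. The union of two good intervals with a common point is good, because at least half of any window lies in one of them. An interval which is good for $r-1$ is good for $r$.

\subsection{Five matrices}

We show that $[\frac13,\frac23]$ is good for $r=5$. For $\frac13\le p=k/N\le\frac12$ we work inside $V'=P_1\oplus P_2$ and set
\[
X=P_1,\qquad Y=P_2,\qquad R_j=(P_1\vee P_2)\wedge Q_j ,
\]
so that $n=k$. The subspaces $Q_j$ are chosen as in Tab.~\ref{tab1}.

\begin{table}[h]
\begin{tabular}{|c|c|c|c|}
\hline
range of $p$&$(Q_1,Q_2,Q_3)$&$m$&$m/n$\\
\hline
$[2/5,1/2]$&$(P_3,\ P_4,\ P_5)$&$3k-N$&$3-1/p\in[1/2,1]$\\
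\hline
$[1/3,2/5]$&$(P_4\vee P_5,\ P_3\vee P_5,\ P_3\vee P_4)$&$4k-N$&$4-1/p\in[1,3/2]$\\
\hline
\end{tabular}
\caption{Two ways to obtain the auxiliary system from five subspaces of equal dimension.}
\label{tab1}
\end{table}

In both rows the auxiliary system is generic; see App.~\ref{appgen}. The two ranges of $m/n$ are exactly those of Sec.~\ref{tree}, and $m/n$ increases with $p$ with derivative at least 4. For a rational window $[a,b]$ within one row we therefore get an expression of length $O(1/(b-a))$, which generically equals $0$ at $p=a$ and $P_1+P_2$ at $p=b$.

Join this expression with its copy in which the pairs $(P_1,P_2)$ and $(P_3,P_4)$ are exchanged. Since generically $P_1+P_2+P_3+P_4=\C^N$, the result separates $[a,b]$. Thus $[\frac13,\frac25]$ and $[\frac25,\frac12]$ are good, and so is $[\frac13,\frac23]$ by symmetry.

\subsection{The whole interval $J_r$}
\label{whole}

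We prove by induction on $r\ge5$ that every closed rational interval in the interior of $J_r$ is good for $r$. Put $e_0=\frac13$ for $r=5$ and $e_0=\frac1{r-3}$ for $r\ge6$. Then
\[
\gamma_r<e_0\le\frac1\kappa,\qquad\psi(e_0)=\tfrac12\ \ (r=5),\qquad\psi(e_0)=\tfrac23\ \ (r\ge6).
\]
The interval $[e_0,\frac23]$ is good. For $r=5,6$ this was just shown. For $r\ge7$ it follows from the induction hypothesis, because $(r-1)(r-4)>(r-3)^2$ places $[e_0,\frac23]$ in the interior of $J_{r-1}$.

By Eq.~\eqref{psi}, $\psi(p)>p$ on $(\gamma_r,e_0]$. Hence the rational numbers $e_{j+1}=\psi^{-1}(e_j)$ decrease to $\gamma_r$. Suppose that $[e_j,\frac23]$ is good. The map $\psi$ sends $[e_{j+1},e_0]$ into this interval and does not shrink lengths. Lifting shows that $[e_{j+1},e_0]$ is good, and therefore so is $[e_{j+1},\frac23]$. By symmetry all intervals $[e_j,1-e_j]$ are good, which completes the induction.

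\subsection{Classification of windows}

\paragraph{Result 1, sufficiency.} Elementary windows were separated in Sec.~\ref{reflection}. A window which meets the interior of $J_r$ contains a rational window covered by Sec.~\ref{whole}. Any other window which meets $J_r$ contains a one-sided neighbourhood of an endpoint of $J_r$, lying outside $J_r$, and hence contains an elementary window. In every case Sec.~\ref{systems} gives attainment and Eq.~\eqref{exact}.

\paragraph{Result 1, necessity.} By Linearity and Eq.~\eqref{lip}, the limit $\varphi(p)=\lim_Nd_w(N,\lfloor pN\rfloor)/N$ exists outside $J_r$. It is nondecreasing, continuous, and affine on each elementary window. With Eq.~\eqref{limit}, this proves the last assertion of Result 1.

Now let $w$ attain a window $[a,b]$. Since $f$ takes all values in $(0,1)$, Eq.~\eqref{limit} gives
\begin{equation}\label{zeroone}
\frac1Nd_w(N,\lfloor pN\rfloor)\to\begin{cases}0&\text{for }p\le1-b,\\1&\text{for }p\ge1-a,\end{cases}
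\end{equation}
the cases $p=0,1$ being trivial. Suppose that $[a,b]$ misses $J_r$. In $[1-b,1-a]$, let $p'$ be the last point where $\varphi=0$ and $p''$ the first point where $\varphi=1$. An affine function which is constant on part of an interval is constant on all of it. So neither $p'$ nor $p''$ is interior to an elementary window. As $p'<p''$, an elementary window lies between them, and its mirror image lies in $[a,b]$.

\paragraph{Result 2.} If $\alpha\in J_r$, choose $f(c-\delta)<a<\alpha<b<f(c+\delta)$ and apply Eq.~\eqref{exact} at $x=c\pm\delta$. For all large $N$ the spectrum of $w(H)$ lies in $(c-\delta,c+\delta]$. Conversely, apply Eq.~\eqref{count} to $w_\delta$ with $x=c-2\delta$ and $y=c+2\delta$. In the limit $N\to\infty$ it gives $1\le rf(c+2\delta)(1-f(c-2\delta))$, and $\delta\to0$ yields Eq.~\eqref{main}.

\paragraph{Result 3.} Eqs.~\eqref{lip} and \eqref{zeroone} give $1\le|w|(b-a)$. For the upper bound, enlarge $J$ to a symmetric rational interval in the interior of $J_r$. Then apply Sec.~\ref{whole} to a rational subwindow of $[1-b,1-a]$ of at least half its width.

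\subsection{Examples}

\begin{table}[h]
\begin{tabular}{|c|c|c|}
\hline
$r$&points $p_j$&$J_r$\\
\hline
2&$0,\ 1/2$&empty\\
3&$0,\ 1/3,\ 1/2$&empty\\
4&$0,\ 1/4,\ 1/3,\ 3/8,\ 2/5,\ \dots$&$\{1/2\}$\\
5&$0,\ 1/5,\ 1/4,\ 4/15,\ 3/11,\ \dots$&$[(5-\sqrt5)/10,\ (5+\sqrt5)/10]$\\
\hline
\end{tabular}
\caption{Ends of the lower elementary windows, and quantiles at which degeneration is possible.}
\label{tab2}
\end{table}

\paragraph{Three matrices.} For numbers, $(H_1\vee H_2)\wedge(H_2\vee H_3)\wedge(H_1\vee H_3)$ and its dual are two formulas for the same median. For matrices the first attains $[\frac12,\frac23]$ and the second attains $[\frac13,\frac12]$. By Result 1 and Tab.~\ref{tab2}, no expression in three matrices attains a narrower window.

\paragraph{Four matrices.} Here $p_j=j/(2j+2)$. Repeated lifting of the expressions \eqref{firsttwo} produces the parent law restricted to windows of width $1/(2(j+1)(j+2))$, which approach the median. Degeneration is possible at no other quantile.

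\paragraph{Five GUE matrices.} For the semicircle law on $(-2,2)$, the points $c\in(-2,2)$ for which $c\mathbf 1$ can be approximated are those with $|c|\le c_*$, where
\[
\frac{c_*\sqrt{4-c_*^2}}{4\pi}+\frac1\pi\arcsin\frac{c_*}2=\frac1{2\sqrt5},\qquad c_*\approx0.718 .
\]

\paragraph{Many matrices.} On the thinning window $[1-1/r,1]$, the limiting law of every expression is proportional to the parent law. The shape found in Ref.~\cite{GN}, from which the free extreme laws arise, is thus the only one available there. On the other hand $\gamma_r=1/r+1/r^2+O(r^{-3})$. Complete degeneration becomes possible at a distance of order $r^{-2}$ below the thinning threshold.

\section{Conclusions and outlook}

The thinning window of an extreme matrix is the first in a sequence of windows on which no max--min expression can reshape the limiting spectrum. For $r\ge4$ these windows accumulate at the interval $r\alpha(1-\alpha)\ge1$, where the spectrum can be concentrated arbitrarily well. Under the assumptions of Result 2, the $\alpha$-quantile requires exactly $\lceil1/(\alpha(1-\alpha))\rceil$ matrices, whatever the accuracy.

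We leave two questions open. One is the optimal length at the endpoints of $J_r$, where Result 3 gives only the lower bound. The other is the classification for matrices with different parent laws, for which Eq.~\eqref{count} supplies a necessary condition.

\appendix

\section{Generic systems and derivation of Eqs.~\eqref{lip} and \eqref{allN}}
\label{appgen}

\paragraph{Generic dimensions.} Suppose that two subspaces of constant dimension depend algebraically on a point of an irreducible variety. Their sum has its maximal dimension on a nonempty open set. On that set both the sum and the intersection have constant dimension and vary algebraically. Induction on $w$ shows that $d_w$ is well defined.

A proper subvariety of a product of Grassmannians is a null set for the uniform measure. Under the standing assumption, the flags spanned by the ordered eigenvectors of $H_1,\dots,H_r$ have an absolutely continuous joint law; in the invariant case we take the eigenvectors to be columns of independent Haar unitaries. There are finitely many choices of $(k_1,\dots,k_r)$ for each $N$. So, almost surely, Eq.~\eqref{dict} has the generic dimension for all $N$ and $x$. Applying (R2) to spans of the first columns of independent Haar unitaries gives Eq.~\eqref{lip}.

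\paragraph{All sizes.} Let $N'$ be the multiple of $N_0$ with $N\le N'<N+N_0$. Take independent uniform subspaces of $\C^{N'}$ of dimension $aN'$, on which $w$ vanishes almost surely. Their intersections with $\C^N$ are independent and uniform, of dimension $\max(0,aN'-N'+N)\ge aN-N_0$. By (R1), $w$ vanishes on these intersections too. Monotonicity gives the first line of Eq.~\eqref{allN}. The second line is the first one applied to $w^*$.

\paragraph{Derived systems.} Suppose that a system $P'$ of fixed dimensions is constructed algebraically from $P$ on a nonempty open set. Suppose also that a generic system of these dimensions is isomorphic to some $P'$. A generic property which is invariant under isomorphism holds on a nonempty $GL$-invariant open set. The set of $P$ for which $P'$ belongs to it is open and nonempty. Hence the property holds for $P'$ when $P$ is generic, and we say that $P'$ \emph{is generic}.

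We apply this to Tab.~\ref{tab1}. First, the system $(P_1,P_2,Q_1,Q_2,Q_3)$ is generic. This needs proof only in the second row. There $3k\ge N$, so generically
\[
Q_1^\perp\cap(Q_2^\perp+Q_3^\perp)\subset(P_4+P_5)^\perp\cap P_3^\perp=0,
\]
and likewise for the other indices. Thus the three annihilators form a direct sum. Triples $(Q_j)$ with this property form one open orbit of $GL_N$. By equivariance all of them occur, with arbitrary $P_1$ and $P_2$.

Second, intersecting with $V'=P_1\oplus P_2$ preserves genericity. Indeed, any $m$-dimensional subspaces $R_j\subset V'$ arise from $Q_j=R_j\oplus V''$, where $V''$ is a complement of $V'$.

\section{Derivation of Linearity and Lifting}
\label{apprefl}

\paragraph{Inverse reflection.} For any system $(K;K_i)$ let $\Phi K$ be the quotient of $\bigoplus_iK/K_i$ by the diagonal image of $K$, with the images of the summands as its subspaces. The construction $\Phi$ respects direct sums.

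Let $r\ge4$ and $\frac1{r-1}\le k/N\le\frac12$. Generically any $r-1$ of the $P_i$ span $V$. For the system \eqref{K}, each projection $K\to P_i$ is then onto with kernel $K_i$. Therefore $(V;P)\cong\Phi K$.

Conversely, take a generic system with $\dim K=rk-N$ and with all $K_i$ of codimension $k$. Any $r-1$ of the $K_i$ intersect trivially, since $(r-1)k\ge rk-N$. Hence $K$ embeds in $\bigoplus_iK/K_i$, and each $K/K_i$ embeds in $\Phi K$. So $\Phi K$ has dimensions $(N,k)$, and its system of relations is $K$. Any $r-1$ of its subspaces span it, because each map $K\to K/K_i$ is onto. By App.~\ref{appgen}, the relations of a generic system form a generic system.

\paragraph{Linearity.} We claim that for $k/N\in[p_j,p_{j+1}]$ the generic system is a direct sum of copies of two fixed systems, with multiplicities linear in $(N,k)$. By (R3) this proves Linearity, including the mirror windows. Let $B_0$ be $\C$ with all subspaces zero, let $B_1$ be $\C^r$ with its coordinate axes, and let $B_2$ be the quotient of $B_1$ by the vector $(1,\dots,1)$.

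For $j=0$ the $P_i$ form a direct sum, and the system is $B_0^{N-rk}\oplus B_1^k$.

For $j=1$ the $P_i$ span $V$, and any $r-1$ of them form a direct sum. So each projection $K\to P_i$ is injective, and we may write $P_i\cong K\oplus C_i$. Then
\[
V\cong\Big(\bigoplus_iC_i\Big)\oplus(K^r/K),
\]
which is the system $B_1^{N-(r-1)k}\oplus B_2^{rk-N}$.

The case $j\ge2$ occurs only for $r\ge4$. The system $K$ is then generic, its dimensions are linear in $(N,k)$, and its ratio lies in $[p_{j-2},p_{j-1}]$. We decompose it by induction and apply $\Phi$.

\paragraph{Lifting.} Let $k/N\in\{a,b\}$ and write $P_I=\bigvee_{j\in I}P_j$. Fix $i$ and a set $I\ni i$ of $\kappa$ indices. Both $I$ and its complement $I^c$ have between 2 and $\kappa$ elements. As $\kappa k\le N$, the sums $P_I$ and $P_{I^c}$ are generically direct. Hence
\[
\iota(v)=\sum_{j\in I}v_j
\]
is an isomorphism of $K$ onto $P_I\wedge P_{I^c}$, and
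\[
\iota(K_j)=P_{I\setminus\{j\}}\wedge P_{I^c\setminus\{j\}} .
\]
Substituting these expressions into $w$ gives an expression $w_i'$ of length $(r-1)|w|$, whose value is $\iota(w(K_1,\dots,K_r))$. Since $P_I$ is a direct sum,
\[
P_i\wedge\big(P_{I\setminus\{i\}}\vee w_i'\big)=\{v_i:\ v\in w(K_1,\dots,K_r)\}.
\]
The system $K$ is generic with ratio $\psi(k/N)$, and $\dim K$ is sufficiently divisible when $N$ is. The last subspace is therefore $0$ at $k=aN$ and $P_i$ at $k=bN$. The join over $i$ separates $[a,b]$, and its length is $r(\kappa+(r-1)|w|)\le2r^2|w|$.

\section{Derivation of Eq.~\eqref{rec}}
\label{appcover}

We work on the open set where $X\cap Y=R_j\cap X=R_j\cap Y=0$. The values of $x_\pm$ are clear. Consider one step of the recursion \eqref{M} and put
\[
S=M_{T'}(\bar Z,j+1)+M_{T''}(\bar Z,j+2)\subset\bar Z .
\]
Call the step \emph{transversal} if
\[
\dim S=\min(n,x_{T'}+x_{T''}),\qquad\dim\big(S\cap A_j^{\bar Z}\big)=\max(0,\dim S-h).
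\]
By Eq.~\eqref{carry}, such a step produces the dimension \eqref{rec}. Where all earlier steps are transversal, the incoming subspaces have constant dimension and vary algebraically. The two conditions above are then successive conditions of maximal rank, and so they are open. Thus the systems for which all steps are transversal form an open set, and it suffices to find \emph{one} such system. We obtain it by pushing down from a covering graph, a standard device in representation theory~\cite{BG}.

Let $T$ have $q$ leaves. The free product of three groups of order two, with generators $s_1,s_2,s_3$, is residually finite. It therefore has a finite quotient $G$ in which all reduced words of length at most $q$ are distinct. Put $D=|G|$. Form the bipartite graph with vertices $(X,g)$ and $(Y,g)$ for $g\in G$, and with an edge of colour $j$ between $(X,g)$ and $(Y,gs_j)$. Each colour is a perfect matching. The non-backtracking paths of length at most $q$ from any vertex have distinct endpoints, so they form a tree.

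Attach a copy $V_v$ of $\C^{n/D}$ to each vertex $v$. To each edge $e=uv$ attach an independent uniform subspace $R_e\subset V_u\oplus V_v$ of dimension $m/D$. Set
\[
X=\bigoplus_gV_{(X,g)},\qquad Y=\bigoplus_gV_{(Y,g)},\qquad R_j=\bigoplus_{e\text{ of colour }j}R_e .
\]
Almost surely $R_j\cap X=R_j\cap Y=0$. Because the colours are perfect matchings, every subspace in Eq.~\eqref{M} is a direct sum of components in the spaces $V_v$. If $e=uv$ has colour $j$, these components obey
\[
M_{(T',T'')}(v,j)=V_v\cap\big(R_e+M_{T'}(u,j+1)+M_{T''}(u,j+2)\big).
\]

Consider three subspaces of $V_u$: the components $M_{T'}(u,j+1)$ and $M_{T''}(u,j+2)$, and the projection of $R_e$. They depend on disjoint sets of edges of the tree of paths from $v$, so they are independent. Each has a law invariant under the unitary group of $V_u$. To see this, rotate the $V_u$-part of the subspace attached to the corresponding edge at $u$, and leave all other edges unchanged.

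Independent uniform subspaces are almost surely in general position. By induction the first two have dimensions $x_{T'}/D$ and $x_{T''}/D$. Their sum therefore has dimension $\min(n,x_{T'}+x_{T''})/D$, and it meets the third, which has codimension $h/D$, in the least possible dimension. Summing over $u$ shows that the step is transversal almost surely. There are finitely many steps, so the required system exists.

\section{Derivation of Eq.~\eqref{ramp}}
\label{appeuclid}

Building truncated linear functions from truncated sums goes back to McNaughton~\cite{McN}, and Mundici's proof of his theorem uses Farey subdivisions~\cite{Mundici}. We have only the single operation \eqref{rec} at our disposal, so we give a direct argument.

Put $z_T=(x_T-h)/m$, and note that $h/m=1-\xi$. With $\langle y\rangle=[y]_{\xi-1}^{\xi}$, the recursion reads
\[
z_+=\xi,\qquad z_-=\xi-1,\qquad z_{(T',T'')}=\langle z_{T'}+z_{T''}\rangle .
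\]
The truncation interval contains $0$. Hence
\begin{equation}\label{clip}
\big\langle\langle y'\rangle+\langle y''\rangle\big\rangle=\langle y'+y''\rangle
\end{equation}
whenever $y',y''$ are both nonnegative, both nonpositive, or both in $[\xi-1,\xi]$.

We claim that for all integers $q\ge1$ and $0\le\ell\le q$ there is a tree with $q$ leaves such that
\begin{equation}\label{claim}
z_T=\langle q\xi-\ell\rangle\qquad\text{for all }\xi\in[0,1].
\end{equation}
The leaves $+$ and $-$ serve for $\ell/q=0/1$ and $1/1$. Every other reduced fraction in $[0,1]$ arises from these two by repeatedly inserting the mediant $(\ell'+\ell'')/(q'+q'')$ between neighbours $\ell'/q'<\ell''/q''$. To the mediant we assign the tree $(T',T'')$ made of the trees of the two neighbours.

Put $y'=q'\xi-\ell'$ and $y''=q''\xi-\ell''$. If $\xi$ lies outside $[\ell'/q',\ell''/q'']$, then $y'$ and $y''$ have the same sign. If it lies inside, then
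\[
\xi-1\le y''\le0\le y'\le\xi .
\]
Indeed, this holds for the initial pair. It passes to the subinterval containing $\xi$, because $y'+y''$ lies between $y''$ and $y'$, and replaces the one which has the same sign. So Eq.~\eqref{clip} always applies, which proves Eq.~\eqref{claim} for reduced fractions. For a non-reduced fraction we combine copies of the tree of the reduced one. All summands then have the same sign, and Eq.~\eqref{clip} applies again.

Finally, take $q=s+1$ and $\ell=i+1$. Then $x_T/m=z_T+1-\xi=[s\xi-i]_0^1$.

\section{Free variables}

Only this Appendix relies on results from free probability. We use the asymptotic freeness of independent Haar-rotated projections~\cite{Voi}, and the following comparison of Arizmendi, C\'ebron, Speicher and Yin (Theorem 1.1 of Ref.~\cite{ACSY}, in the matrix form of their Sec.~5). Let $x_1,\dots,x_r$ and $y_1,\dots,y_r$ be selfadjoint elements of tracial $W^*$-probability spaces. Suppose that the $x_i$ are free and that each $y_i$ has the law of $x_i$. Then every matrix $A$ of noncommutative polynomials satisfies $\operatorname{rank}A(y)\le\operatorname{rank}A(x)$, where rank is the von Neumann rank.

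Let $\Pi_i$ be the orthogonal projection onto $P_i$. The condition $v\in w(P)$ is equivalent to the solvability of a linear system $A_w(\Pi)(v,y)=0$ in auxiliary vectors $y$. A letter contributes the equation $(1-\Pi_i)v=0$. A meet imposes both conditions on $v$. A join writes $v=v'+v''$ and imposes one condition on each term. Let $A_w'$ be the same system with the additional equation $v=0$. Then
\begin{equation}\label{ker}
\dim w(P)=\dim\ker A_w(\Pi)-\dim\ker A_w'(\Pi).
\end{equation}
This identity also holds for the von Neumann dimension. The only additional point is that, for bounded module maps $S$ and $S'$, the intersection of their ranges is dense in the intersection of the closed ranges. This is so because both closures have dimension $\operatorname{rank}S+\operatorname{rank}S'-\operatorname{rank}(S\ \ S')$.

Let $A$ be $A_w$ or $A_w'$, padded with zeros to a square matrix. Let $\rho(p)$ be its rank on free projections of trace $p$. The function $\rho$ is Lipschitz, since projections of different traces can be chosen nested. On independent uniform projections of rank $k=\lfloor pN\rfloor$, the rank of $A$ divided by $N$ is at most $\rho(k/N)$, by the comparison above. Its lower limit is at least $\rho(p)$, because the spectral law of $A^*A$ converges weakly to the free one and $(0,\infty)$ is open. So the normalized rank converges to $\rho(p)$.

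By Eq.~\eqref{ker}, $d_w(N,\lfloor pN\rfloor)/N$ converges to the trace of $w$ evaluated on free projections of trace $p$. The spectral projections of the $h_i$ for $(x,\infty)$ are free and have trace $1-f(x)$. Eqs.~\eqref{dict} and \eqref{limit} now give Result 4.

\end{document}
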